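\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tcolorbox}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Ber}{Ber}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\negl}{negl}
\newcommand{\F}{\mathbb F_2}
\newcommand{\E}{\mathbb E}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\T}{\mathcal T}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Generating Noisy Parities Is as Hard as Learning Them:\\ A Reduction by Iterative Self-Improvement}
\author{Claude}
\date{Autonomous unpublished manuscript}

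\begin{document}
\maketitle

\begin{abstract}
Probabilistic automata, hidden Markov models and Clifford circuits with one $T$ gate are known to be hard to learn because they can produce noisy parities. These lower bounds require the learner to evaluate probabilities. Whether they hold for a learner that only has to generate samples has remained open, since more samples do not appear to help with learning parity with noise (LPN). We settle the question by using iterative self-improvement as a reduction. Retraining any learner on its own symmetrized outputs squares the error of its generator, up to a small drift in the noise rate. A curriculum of filtered tasks then recovers the secret. Hence learning to generate noisy parities is polynomial-time equivalent to LPN, up to an additive $1/\poly(n)$ in the noise rate. For a single fixed rate $\eta$ we also find the exact limit of efficient generation, assuming LPN at a smaller constant rate. The expected total variation error is at least $1/2-\eta-o(1)$, which the uniform distribution attains. In particular, one $T$ gate makes generative modeling hard.
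\end{abstract}

\section{Introduction}\label{sec:intro}

A generative model is judged by the samples it produces. \citet{kearns} made this precise by separating two ways to learn a distribution: with an \emph{evaluator}, which reports probabilities, and with a \emph{generator}, which only draws new points. The standard evidence that simple sequence models are hard to learn concerns evaluators. Probabilistic automata \citep{kearns}, hidden Markov models \citep{mossel} and Clifford circuits with one $T$ gate \citep{hinsche} can all output a random string followed by a noisy parity of its bits. An evaluator for that distribution reveals the parity, and so solves the problem of \emph{learning parity with noise} (LPN).

For generators this argument gives nothing. A generator supplies more LPN samples, and LPN is believed to be hard with any polynomial number of them. There is no general way to transfer the lower bound either, because the two kinds of learning are incomparable \citep{kearns,naor}. The generator versions of these results were therefore left open, and \citet{sweke} ask more broadly when a hard concept class makes its labeled examples hard to generate. We study two questions.

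\begin{center}
\begin{tcolorbox}[width=0.9\textwidth]
\centering
\emph{Can a learner that only generates noisy parities be used to find the secret?\\
At a fixed noise rate, how accurate can an efficiently learned generator be?}
\end{tcolorbox}
\end{center}

Our starting point is the theory of iterative self-improvement of \citet{liu}. There a model is repeatedly refitted to its own filtered outputs. A scalar map with two fixed points decides whether the loop sustains itself, and a curriculum with moderate gaps between adjacent tasks carries the model to harder tasks. We run such a loop around a hypothetical learner until it performs a task that no efficient algorithm should be able to perform.

\paragraph{Our contributions.}
\begin{itemize}
\item \textbf{Self-improvement repairs the errors of a black-box learner.} After a random change of basis, one round of retraining on generated data squares the distance to the family of noisy parities. Once a generator passes an explicit threshold, it can be brought within any inverse polynomial of that family without further real data (Section~\ref{sec:si}).
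\item \textbf{A curriculum makes generation equivalent to LPN.} Alternating this repair with a filter on one coordinate recovers the secret in polynomial time, at every noise level (Theorem~\ref{thm:main}). Probabilistic automata and hidden Markov models are thus hard to learn with a generator, under the same assumption that Kearns et al.\ used for evaluators (Section~\ref{sec:app}).
\item \textbf{At a fixed rate, no efficient learner beats the uniform distribution.} Under LPN at a smaller constant rate, adding up training examples is an asymptotically optimal way to produce a new one (Theorem~\ref{thm:sharp}). For Clifford circuits with one $T$ gate, this forces total variation error $1/(2\sqrt2)-o(1)$ (Section~\ref{sec:app}).
\end{itemize}

\section{Related Work}\label{sec:related}

\paragraph{Hardness of distribution learning.}
The noisy parity argument of \citet{kearns} has been adapted to hidden Markov models \citep{mossel}, quantum circuits \citep{hinsche} and free fermions \citep{nietner}. Each version needs a hypothesis from which probabilities can be computed. Known lower bounds against arbitrary efficient generator learners use richer classes, which embed pseudorandom functions \citep{kearns,sweke,hinsche,moitra} or signature schemes \citep{de,risteski}. \citet{xiao} derives hardness of generation from hardness of PAC learning, but for general circuits. In contrast, our reduction stays within the class of noisy parities. To our knowledge, no lower bound against arbitrary polynomial-time generator learners was known for this class under a standard assumption.

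\paragraph{Self-improvement and iterated filtering.}
From \citet{liu} we take the plan of Sections~\ref{sec:si} and~\ref{sec:cur}: bound one round of retraining, iterate the resulting map between its fixed points, and chain tasks whose adjacent acceptance rates have bounded ratio. Their learner is maximum likelihood over a class that contains every filtered distribution it meets. Ours has no guarantee on data that are even slightly outside its class, so it needs a different one-round analysis. Filtering along a chain of subgroups of small index goes back to \citet{babai}, and clearing coordinates in stages underlies the algorithm of \citet{bkw}. Our quadratic recursion has the same form as threshold arguments for fault tolerance \citep{neumann}.

\paragraph{Producing new LPN samples.}
\citet{lyubashevsky} and \citet{dottling} derive many LPN samples from few, at the price of more noise. Information-theoretic sample amplification is studied by \citet{axelrod}, and for noiseless parities by \citet{bansal}. Theorem~\ref{thm:sharp} shows that the growth of noise under addition cannot be improved efficiently. Its proof replaces uniform columns by LPN columns, a device we borrow from \citet{gkpv} and \citet{dottling}. It also conditions on a sum of noise bits, which is related to LPN with dependent noise \citep{golowich}.

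\section{Problem Setup and Notation}\label{sec:setup}

\paragraph{Problem setup.}
For $s\in\F^n$ and $\rho\in[0,1]$, the noisy parity distribution $D_{s,\rho}$ is the law of
\[
(x,y)=(x,\ip sx+e),\qquad x\text{ uniform in }\F^n,\quad e\sim\Ber(\rho)\text{ independent of }x .
\]
We say that \emph{LPN at rate $\eta$ is solvable} if a randomized polynomial-time algorithm, given samples of $D_{s,\eta}$, outputs $s$ with probability at least $2/3$, for every $s$ and all large $n$.

A \emph{generator} is a randomized circuit, which we identify with its output law. A class is \emph{learnable with a generator} if some algorithm has the following guarantee. Given $\epsilon,\delta$ and samples from any member $D$, it runs in time $\poly(n,1/\epsilon,1/\delta)$, and with probability at least $1-\delta$ it outputs a generator $G$ with $\TV(G,D)\le\epsilon$. The generator need not belong to the class. By imposing a time limit and a default output, we assume that the learner returns some generator on every input. By Pinsker's inequality, our lower bounds also apply to learning in KL divergence.

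We consider the class
\[
\mathcal P(\eta,\gamma)=\bigl\{D_{s,\rho}:\ s\in\F^n,\ \rho\in[\eta,\eta+\gamma]\cap 2^{-n}\mathbb Z\bigr\},
\]
where $\eta=\eta(n)\ge0$, $\gamma=\gamma(n)\ge1/\poly(n)$ and $\eta+\gamma\le1/2$. The learner is told neither $s$ nor $\rho$. We take $\eta$ and $\gamma$ to be efficiently computable, and we ignore the exponentially small error of sampling biased bits and invertible matrices with fair coins.

\paragraph{Notation.}
The \emph{bias} of a bit $e$ is $\E(-1)^e$. We write $\negl(n)$ for a quantity of size $n^{-\omega(1)}$. All statements are for sufficiently large $n$. Appendix~\ref{app:notation} lists the recurring symbols.

\section{Iterative Self-Improvement of a Generator}\label{sec:si}

Throughout this section, suppose that $\mathcal P(\eta,\gamma)$ is learnable with a generator. We would like to train the learner on its own outputs. The obstacle is that reaching accuracy $\epsilon$ may take far more than $1/\epsilon$ examples. A generated training set of that size can contain many corrupted points, and then the learner's guarantee is void. We first show that one round of retraining can still make progress, and then iterate it.

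\subsection{Single-Step Self-Improvement}

Let $I=[\eta+\gamma/4,\eta+3\gamma/4]$. Rounding a rate $\rho\in I$ to a multiple of $2^{-n}$ changes the law of $k$ examples by at most $k2^{-n}$. After halving its inverse-polynomial parameters $\epsilon$ and $\delta$, the learner therefore works for every real $\rho\in I$. We use it in two settings. Put $\varepsilon=\gamma/n^2$.
\begin{itemize}
\item The \emph{coarse learner} has accuracy $\varepsilon$ and failure probability $\varepsilon$. It uses $m$ examples.
\item The \emph{fine learner} has accuracy $\varepsilon_0=1/(32m^2n)$ and failure probability $n^{-2}$. It uses $M$ examples.
\end{itemize}
Both budgets are polynomial in $n$. Since a learner may ignore examples, we assume $m\ge1/\varepsilon$ and $M\ge n/\gamma^2$. Let $\Omega=(\F^n\setminus\{0\})\times\F$.

\begin{definition}[Retraining step]\label{def:step}
Given $(x_1,y_1),\dots,(x_m,y_m)\in\Omega$, proceed as follows.
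\begin{enumerate}
\item Draw $g\in\GL_n(\F)$ and $\tau\in\F^n$ uniformly and independently. Run the coarse learner on the examples $(gx_i,\ y_i+\ip\tau{gx_i})$, and draw one example $(x',y')$ from its generator.
\item If $x'\in\{0,gx_1,\dots,gx_m\}$, replace $x'$ by the lexicographically first vector outside this set.
\item Output $(g^{-1}x',\ y'+\ip\tau{x'})$.
\end{enumerate}
For a distribution $\nu$ on $\Omega$, let $\T\nu$ be the law of the output when the inputs are i.i.d.\ from $\nu$.
\end{definition}

The step does not use the secret. For the analysis, fix $s$ and let $\mu_\rho$ be $D_{s,\rho}$ conditioned on $x\ne0$. Define the \emph{noise rate} and the \emph{defect} of $\nu$ by
\[
\rho(\nu)=\Pr_\nu[y\ne\ip sx],\qquad d(\nu)=\|\nu-\mu_{\rho(\nu)}\|_1 .
\]

\begin{theorem}\label{thm:step}
For every $s$ and every distribution $\nu$ on $\Omega$ with $\rho(\nu)\in I$ and $d(\nu)\le m^{-2}$,
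\[
d(\T\nu)\le F(d(\nu))\quad\text{and}\quad|\rho(\T\nu)-\rho(\nu)|\le4\varepsilon,
\qquad\text{where } F(u)=2m^2u^2+2^{2-n}.
\]
\end{theorem}

\begin{remark}[Why there is no linear term]
All pairs of distinct nonzero vectors look alike after a random change of basis. A single training point can therefore favor a particular output vector only by being copied, and Step~2 forbids copying. Apart from an exponentially small term, a defect survives only through two training points acting together.
\end{remark}

\subsection{Multi-Step Self-Improvement}

Run the fine learner on $M$ examples. Let $\nu_0$ be the law of its generator after replacing $x=0$, whenever it occurs, by a fixed nonzero vector. We call $\T^J\nu_0$ the \emph{$J$-step sampler} built from these examples. One draw from it takes $m^J$ draws from $\nu_0$ and at most $m^J$ retraining steps, arranged in a tree. For constant $J$ this is polynomial time.

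\begin{corollary}\label{cor:multi}
Fix an integer $J\ge1$. Let $\rho$ be such that every number within $(4J+1)\varepsilon$ of $\rho$ lies in $I$. For every $s$, with probability at least $1-n^{-2}$, the $J$-step sampler $Q$ built from $M$ independent examples of $D_{s,\rho}$ satisfies
\[
\TV(Q,D_{s,\rho'})\le n^{-2^J}\qquad\text{for some $\rho'$ with }|\rho'-\rho|\le(4J+1)\varepsilon .
\]
\end{corollary}

\begin{remark}[Initialization and saturation]
The map $F$ has two fixed points, close to $2^{2-n}$ and $1/(2m^2)$, and $F(u)<u$ between them. As in \citet{liu}, one fixed point is the threshold that the initialization must pass, and the other is where the guarantee saturates. The fine learner is used only to pass the threshold.
\end{remark}

\begin{remark}[The budget does not depend on the final accuracy]\label{rmk:budget}
The number $M$ is chosen before $J$. We can thus make the error much smaller than $1/M$, so that the sampler yields a nearly perfect training set larger than the one it came from. The noise rate is not repaired: $\rho'$ may differ from $\rho$. This is why we work with an interval of rates.
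\end{remark}

\section{Iterative Easy-to-Hard Curriculum for Recovering the Secret}\label{sec:cur}

We now spend the surplus of examples on filtering. We then compare the resulting reduction with a sharp bound for a single noise rate.

\subsection{Easy-to-Hard Curriculum and Baseline}

\paragraph{Difficulty levels.}
Let $s^{(t)}$ be $s$ with its first $t$ coordinates set to zero. Task $t$ is to generate noisy parities with secret $s^{(t)}$, given examples with secret $s$. The filter $\Phi_t$ discards an example whose $t$-th coordinate is $1$, and otherwise overwrites that coordinate with a fresh uniform bit. It accepts an example of $D_{s^{(t-1)},\rho}$ with probability $1/2$, and the accepted example has law $D_{s^{(t)},\rho}$.

\paragraph{Easy-to-hard.}
Fix a constant $J$ with $n^{2^J}\ge Mn^2$ for all large $n$. At stage $0$, take $M$ examples of $D_{s,\eta}$ and flip each label with probability $\gamma/(2-4\eta)$, which raises the rate to $\eta+\gamma/2$. Build the $J$-step sampler $Q_0$ from them. At stage $t=1,\dots,n-1$, draw $4M$ examples from $Q_{t-1}$ and apply $\Phi_t$. Build the $J$-step sampler $Q_t$ from the first $M$ accepted examples, and abort if there are fewer. Each stage stores only the circuit returned by its fine learner, so running times add across stages.

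\paragraph{Baseline.}
Filtering real data directly costs $2^t$ examples on average for one example of task $t$. Retraining between filters without the repair of Section~\ref{sec:si} gives no polynomial guarantee either, because each stage would need accuracy below the reciprocal of the next stage's budget.

\subsection{Main Results}

\begin{theorem}\label{thm:main}
Let $\eta\ge0$, $\gamma\ge1/\poly(n)$ and $\eta+\gamma\le1/2$.

\noindent\textnormal{(i)} If $\mathcal P(\eta,\gamma)$ is learnable with a generator, then LPN at rate $\eta$ is solvable.

\noindent\textnormal{(ii)} If LPN at rate $\eta+\gamma$ is solvable and $1/2-\eta-\gamma\ge1/\poly(n)$, then $\mathcal P(\eta,\gamma)$ is learnable with a generator.
\end{theorem}

\paragraph{Interpreting the interval of rates.}
Part (i) is the new direction, and part (ii) is routine. The width $\gamma$ can be any inverse polynomial and $\eta$ may depend on $n$, so the equivalence covers low, constant and high noise. It says nothing, however, about a learner that works at exactly one rate, or only to constant accuracy. We treat both cases under a stronger hypothesis.

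\begin{assumption}[Decisional LPN at rate $\eta'$]\label{ass:lpn}
For uniform $\theta\in\F^\kappa$, every randomized algorithm running in time $\poly(\kappa)$ has advantage $\negl(\kappa)$ in distinguishing samples of $D_{\theta,\eta'}$ from uniform samples.
\end{assumption}

For constant $\eta'<1/2$, this is equivalent to the hardness of finding $\theta$ with non-negligible probability \citep{bfkl,katz}. Adding noise shows that it implies the same assumption at every rate in $[\eta',1/2]$.

Given training vectors $x_1,\dots,x_m$, call $x$ \emph{$r$-fresh} if it is not the sum of $r$ or fewer of them. The empty sum counts, so a $1$-fresh vector is one that is nonzero and absent from the training set.

\begin{theorem}\label{thm:sharp}
Fix $\eta\in(0,1/2)$, and put $\beta=1-2\eta$ and $\eta_2=\eta^2/(\eta^2+(1-\eta)^2)$. Suppose Assumption~\ref{ass:lpn} holds at rate $\eta_2$. Consider any randomized polynomial-time algorithm that receives polynomially many examples of $D_{s,\eta}$, with $s$ uniform.

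\noindent\textnormal{(i)} If it outputs an example $(x,y)$, then for every fixed $r\ge1$,
\[
\Bigl|\E\bigl[(-1)^{y+\ip sx}\,\one\{x\text{ is $r$-fresh}\}\bigr]\Bigr|\le\beta^{r+1}+o(1).
\]

\noindent\textnormal{(ii)} If it outputs a generator $G$, then
\[
\E\,\TV(G,D_{s,\eta})\ge\tfrac12-\eta-o(1).
\]
Both bounds are attained: the first by the sum of $r+1$ training examples, and the second by the uniform distribution.
\end{theorem}

\paragraph{Interpreting the fixed-rate bound.}
The proof does not retrain. It uses the absence of a linear term once more, now for the map from input bias to output bias. With $m$ examples of bias $b$, no algorithm can give a $1$-fresh example bias much above $(mb)^2$, so performance collapses once $b\ll1/m$. We hide many parities of bias $\beta$ in one data set. An efficient algorithm cannot tell which one is being tested, so it performs equally well on all of them. By Jensen's inequality, good performance on these easy tasks carries over to sums of $\ell$ of them, which have bias $\beta^\ell$. For $\ell$ a large multiple of $\log n$, these hard tasks lie in the collapse region.

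\begin{remark}[Neither theorem contains the other]
Theorem~\ref{thm:sharp} has the stronger conclusion, but it assumes hardness at a rate of order $\eta^2$. Such an assumption would be false for $\eta\le n^{-1/2}$, by Gaussian elimination. The self-improvement reduction preserves the noise rate, and this is what makes Theorem~\ref{thm:main} an equivalence.
\end{remark}

\section{Applications}\label{sec:app}

\paragraph{Automata and hidden Markov models.}
The \emph{Noisy Parity Assumption} of \citet{kearns} states that LPN is not solvable at some constant rate $\eta<1/2$. They deduced that probabilistic automata cannot be learned with an evaluator.

\begin{corollary}\label{cor:pfa}
Under the Noisy Parity Assumption, the distributions on $\{0,1\}^{n+1}$ produced by probabilistic automata with $O(n)$ states and $n$-bit transition probabilities are not learnable with a generator. This holds even for layered automata of width two. It also holds for hidden Markov models with $O(n)$ states.
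\end{corollary}

\paragraph{One $T$ gate.}
Output distributions of Clifford circuits are uniform on affine subspaces and are easy to learn. \citet{hinsche} showed that one $T$ gate makes learning with an evaluator hard under LPN.

\begin{corollary}\label{cor:T}
Suppose Assumption~\ref{ass:lpn} holds at rate $1/35$. There is an efficiently samplable family of circuits on a line of $n+1$ qubits, of depth $O(n)$ and consisting of Clifford gates and one $T$ gate, on which every polynomial-time generator learner has expected total variation error at least $1/(2\sqrt2)-o(1)$.
\end{corollary}

\begin{remark}[Quantum learners]
Both reductions call the learner as a black box on classical data and never rewind it. The results therefore extend to quantum learners that output classical descriptions of quantum generators, provided LPN is assumed hard for quantum algorithms.
\end{remark}

\section{Conclusion}

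We showed that a learner able to imitate noisy parities can be trained, on its own outputs, to reveal the secret. Symmetrized retraining makes its errors contract, and a curriculum that halves the data at each stage then removes the secret one coordinate at a time. This extends the classical LPN lower bounds from evaluators to generators. At a fixed rate and under lower-noise LPN, the uniform distribution is asymptotically the best generator that can be learned efficiently. We do not know whether the rate $\eta_2$ in Theorem~\ref{thm:sharp} can be raised to $\eta$.

\clearpage
\appendix
\section*{Appendix: Proofs}

\section{Notation Summary}\label{app:notation}

\begin{center}
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$D_{s,\rho}$, $\mu_\rho$ & noisy parity distribution, and the same conditioned on $x\ne0$\\
$I$ & working interval of rates, $[\eta+\gamma/4,\eta+3\gamma/4]$\\
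$\varepsilon$, $m$ & accuracy $\gamma/n^2$ and budget of the coarse learner\\
$\varepsilon_0$, $M$ & accuracy $1/(32m^2n)$ and budget of the fine learner\\
$\T$, $J$ & retraining map, and number of retraining rounds per stage\\
$\rho(\nu)$, $d(\nu)$ & noise rate and defect of $\nu$\\
$s^{(t)}$, $\Phi_t$, $Q_t$ & secret, filter and sampler at stage $t$\\
$\beta$, $\eta_2$ & $1-2\eta$ and $\eta^2/(\eta^2+(1-\eta)^2)$\\
\bottomrule
\end{tabular}
\end{center}

\section{Proofs for Section~\ref{sec:si}}

\subsection{Proof of Theorem~\ref{thm:step}}

\begin{proof}
Write each example in the coordinates $(x,e)$, where $e=y+\ip sx$. Let $R$ be the Markov kernel from $\Omega^m$ to $\Omega$ given by Definition~\ref{def:step}, so that $\T\nu=R(\nu^{\otimes m})$. As a linear map on signed measures, $R$ does not increase the $\ell_1$ norm. The group $\GL_n(\F)$ acts on $\Omega$ by $h(x,e)=(hx,e)$.

\emph{Symmetry.} Put $s'=g^{-\top}s+\tau$. It is uniform and independent of $g$. The learner receives the examples $(gx_i,\ip{s'}{gx_i}+e_i)$, and the noise bit of the output is
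\[
e'=y'+\ip\tau{x'}+\ip s{g^{-1}x'}=y'+\ip{s'}{x'} .
\]
Thus $(x',e')$ is obtained from $(gx_i,e_i)_{i\le m}$ by a randomized map whose randomness is independent of $g$, and the output is $(g^{-1}x',e')$. Since $gh$ is uniform for every fixed $h$, applying $h$ to all inputs has the same effect in law as applying $h$ to the output. That is, $R$ is equivariant.

Let $\rho=\rho(\nu)$, $\mu=\mu_\rho$, $\Delta=\nu-\mu$ and $d=\|\Delta\|_1$. The measures $\nu$ and $\mu$ have the same noise rate, so
\begin{equation}\label{eq:zero}
\sum_{x\ne0}\Delta(x,e)=0\qquad\text{for }e=0,1 .
\end{equation}
We expand $R((\mu+\Delta)^{\otimes m})$ by the number of factors $\Delta$.

\emph{Order zero.} The distribution $R(\mu^{\otimes m})$ is invariant, and the group is transitive on nonzero vectors. Hence it equals $\mu_{\bar\rho}$ for some $\bar\rho$. To bound $|\bar\rho-\rho|$, condition on $s'$ and make two changes. First replace the learner's input by $m$ examples of $D_{s',\rho}$, which costs at most $m2^{-n}$ in total variation. The generator now has expected error at most $2\varepsilon$, so we may next replace its draw by an independent example of $D_{s',\rho}$ at cost $2\varepsilon$. That example has noise rate $\rho$, and Step~2 alters it with probability at most $(m+1)2^{-n}$. Therefore
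\[
|\bar\rho-\rho|\le2\varepsilon+(2m+1)2^{-n}\le3\varepsilon .
\]

\emph{Order one.} Let $R_i$ be the kernel from the $i$-th input to the output when the other inputs are i.i.d.\ from $\mu$. It is equivariant, and by Step~2 its output vector never equals its input vector. Two distinct nonzero vectors over $\F$ are linearly independent, so the group is transitive on ordered pairs of them. Consequently
\[
R_i\bigl((\tilde x,\tilde e)\mid(x,e)\bigr)=\frac{b_i(e,\tilde e)}{2^n-2}\,\one\{\tilde x\ne x\}
\]
for a $2\times2$ stochastic matrix $b_i$. By \eqref{eq:zero},
\[
(R_i\Delta)(\tilde x,\tilde e)=-\frac1{2^n-2}\sum_e b_i(e,\tilde e)\,\Delta(\tilde x,e).
\]
So $\|R_i\Delta\|_1\le d/(2^n-2)$. As $md\le1$, the $m$ terms of order one have total norm at most $2^{1-n}$.

\emph{Higher orders.} The remaining terms have total norm at most
\[
\sum_{j\ge2}\binom mj d^j\le(md)^2\sum_{j\ge2}\frac1{j!}\le(md)^2 .
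\]

Altogether, $\|\T\nu-\mu_{\bar\rho}\|_1\le\Lambda:=m^2d^2+2^{1-n}$. This gives $|\rho(\T\nu)-\bar\rho|\le\Lambda/2$, and hence $\|\mu_{\bar\rho}-\mu_{\rho(\T\nu)}\|_1\le\Lambda$. The triangle inequality yields $d(\T\nu)\le2\Lambda=F(d)$. Finally, $\Lambda\le m^{-2}+2^{1-n}\le2\varepsilon$, so $|\rho(\T\nu)-\rho|\le3\varepsilon+\Lambda/2\le4\varepsilon$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:multi}}

\begin{proof}
Suppose that the fine learner succeeds, which has probability at least $1-n^{-2}$. We have $\TV(D_{s,\rho},\mu_\rho)=2^{-n}$, and replacing $x=0$ leaves $\mu_\rho$ unchanged. Hence $\TV(\nu_0,\mu_\rho)\le\varepsilon_0+2^{-n}\le2\varepsilon_0$, and so
\[
|\rho(\nu_0)-\rho|\le2\varepsilon_0\le\varepsilon,\qquad d(\nu_0)\le8\varepsilon_0=\frac1{4m^2n}.
\]
Let $\nu_j=\T^j\nu_0$ and $u_j=n^{-2^j}/(4m^2)$. We claim that, for $0\le j\le J$,
\[
d(\nu_j)\le u_j\qquad\text{and}\qquad|\rho(\nu_j)-\rho|\le(4j+1)\varepsilon .
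\]
The case $j=0$ was just shown. If the claim holds for some $j<J$, then Theorem~\ref{thm:step} applies to $\nu_j$. The rate moves by at most $4\varepsilon$, and
\[
d(\nu_{j+1})\le F(u_j)=\tfrac12u_{j+1}+2^{2-n}\le u_{j+1},
\]
because $u_J\ge1/\poly(n)$. This proves the claim. With $\rho'=\rho(\nu_J)$, we obtain $\TV(\nu_J,D_{s,\rho'})\le u_J/2+2^{-n}\le n^{-2^J}$.
\end{proof}

\section{Proofs for Section~\ref{sec:cur}}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
(i) Run the curriculum of Section~\ref{sec:cur}. Put $\zeta=n^{-2^J}\le1/(Mn^2)$ and $\rho_*=\eta+\gamma/2$. Call stage $t$ \emph{good} if it does not abort and there is a number $\rho_t$ with
\[
\TV(Q_t,D_{s^{(t)},\rho_t})\le\zeta\qquad\text{and}\qquad|\rho_t-\rho_*|\le(t+1)(4J+1)\varepsilon .
\]
Since $n(4J+1)\varepsilon=(4J+1)\gamma/n\le\gamma/4$, the rate condition of Corollary~\ref{cor:multi} holds in every use below. In particular, stage $0$ is good with probability at least $1-n^{-2}$.

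Condition on a history in which stage $t-1$ is good. Then $Q_{t-1}$ is a fixed distribution, and we fix a corresponding $\rho_{t-1}$. The $4M$ draws of stage $t$ are independent, so their joint law is within $4M\zeta$ of that of $4M$ examples of $D_{s^{(t-1)},\rho_{t-1}}$. For such ideal examples, Hoeffding's inequality shows that fewer than $M$ are accepted with probability at most $e^{-M/2}$. Otherwise the first $M$ accepted examples are i.i.d.\ from $D_{s^{(t)},\rho_{t-1}}$. By Corollary~\ref{cor:multi}, stage $t$ fails to be good with probability at most
\[
4M\zeta+e^{-M/2}+n^{-2}\le6n^{-2}.
\]
Hence all $n$ stages are good with probability at least $1-6/n$.

On this event, we recover the coordinates $s_n,s_{n-1},\dots,s_1$ in order. In this paragraph, subscripts on $x$ denote coordinates. Suppose $s_{j+1},\dots,s_n$ are known. Draw $M$ fresh examples from $Q_{j-1}$ and average
\[
\one\{x_j=1\}\,(-1)^{\,y+\sum_{i>j}s_ix_i}.
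\]
Under $D_{s^{(j-1)},\rho_{j-1}}$, this variable has mean $(-1)^{s_j}(1-2\rho_{j-1})/2$. The absolute value of the mean is at least $\gamma/4$, because $\rho_{j-1}\in I$. By Hoeffding's inequality, the sign of the average gives $s_j$ except with probability
\[
e^{-M\gamma^2/32}+M\zeta\le e^{-n/32}+n^{-2}\le2n^{-2}.
\]
The algorithm thus outputs $s$ with probability at least $1-8/n$. It makes $n$ calls to the fine learner and $O(nM)$ draws from $J$-step samplers, so it runs in polynomial time.

(ii) Suppose the solver uses $k$ examples, and take a grid in $[\eta,\eta+\gamma]$ of spacing at most $1/(10k)$. For each grid point, add the label noise that would raise that rate to $\eta+\gamma$, and run the solver $O(\log(2/\delta))$ times on fresh examples. At the grid point nearest to the true rate $\rho$, each run succeeds with probability at least $2/3-1/10$. So $s$ is among the candidates with probability at least $1-\delta/2$. A wrong candidate disagrees with the label with probability exactly $1/2$, whereas $s$ does so with probability $\rho\le1/2-1/\poly(n)$. With probability at least $1-\delta/2$, polynomially many further examples therefore identify $s$ and give an estimate $\tilde\rho$ within $\epsilon$ of $\rho$. Output a generator for $D_{s,\tilde\rho}$.
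\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}

Fix $r$ and an algorithm $\mathcal B$ as in part (i). In this subsection $m$ denotes its number of examples, with $1\le m\le n^k$ for a constant $k$. We may assume that $\mathcal B$ halts in polynomial time and outputs an example on every input. Put $N=n+1$ and view examples as vectors $z=(x,y)\in\F^N$. For $v\ne0$ and $b\in[0,1]$, define
\[
H_{v,b}(z)=2^{-N}\bigl(1+b(-1)^{\ip vz}\bigr),
\]
so that $D_{s,\eta}=H_{(s,1),\beta}$. For $c\in\F$, let $V_c=\{v\ne0:v_N=c\}$. Draw $v$ uniformly from $V_c$, run $\mathcal B$ on $m$ samples of $H_{v,b}$ to obtain $z=(x,y)$, and set
\[
\psi_c(b)=\E\bigl[(-1)^{\ip vz}\,\one\{x\text{ is $r$-fresh}\}\bigr].
\]
Part (i) asks for a bound on $|\psi_1(\beta)|$.

\begin{lemma}\label{lem:collapse}
For all $b\in[0,1]$ and $c\in\F$, we have $|\psi_c(b)|\le(mb)^{r+1}+2^{3-n}$.
\end{lemma}

\begin{proof}
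We may assume $mb\le1$. Relative to the uniform distribution, the training set $z_1,\dots,z_m$ has density $\sum_{A\subseteq[m]}b^{|A|}(-1)^{\ip v{z_A}}$, where $z_A=\sum_{i\in A}z_i$. Therefore
\[
\psi_c(b)=\sum_{A\subseteq[m]}b^{|A|}\;\E_{\mathrm{unif}}\Bigl[\one\{x\text{ is $r$-fresh}\}\;\E_{v\in V_c}(-1)^{\ip v{z+z_A}}\Bigr],
\]
where $\E_{\mathrm{unif}}$ runs $\mathcal B$ on uniform inputs, independently of $v$. If $|A|\le r$ and $x$ is $r$-fresh, then the first $n$ coordinates of $z+z_A$ are not all zero. The inner expectation is then $0$ for $c=1$, and $-1/(2^n-1)$ for $c=0$. These terms contribute at most $(1+b)^m/(2^n-1)\le2^{3-n}$ in absolute value. The other terms contribute at most $\sum_{j>r}(mb)^j/j!\le(mb)^{r+1}$.
\end{proof}

\paragraph{A data set with many tasks.}
Let $K=\lfloor N/2\rfloor$ and $\kappa=N-K$. Draw independent uniform secrets $\theta_1,\dots,\theta_K\in\F^\kappa$. A \emph{multi-task row} is
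\[
(u,y_1,\dots,y_K)\in\F^N,\qquad y_j=\ip{\theta_j}u+e_j,
\]
where $u\in\F^\kappa$ is uniform and the $e_j\sim\Ber(\eta)$ are independent. For $S\subseteq[K]$, put $a_S=(\sum_{j\in S}\theta_j,\one_S)\in\F^N$. Let $\omega=(0,\one_{[K]})$.

Define an algorithm $\mathcal B'$ on inputs $w_1,\dots,w_m\in\F^N$. It draws $g$ uniformly among the invertible matrices that send $\omega$ to the last standard basis vector. It runs $\mathcal B$ on $gw_1,\dots,gw_m$ to obtain $z$. It returns $w=g^{-1}z$, together with the indicator $\varphi\in\{0,1\}$ that the output of $\mathcal B$ was $r$-fresh. Since $r$ is fixed, this takes polynomial time.

Suppose the inputs are i.i.d.\ from $H_{a,b}$ for a fixed $a\ne0$. Given $g$, the vectors $gw_i$ are i.i.d.\ from $H_{v,b}$ with $v=g^{-\top}a$. Moreover, $v_N=\ip a\omega$ and $\ip aw=\ip vz$. The law of $g$ is invariant under left multiplication by the stabilizer of the last basis vector. The transposes of that stabilizer act by $(v',v_N)\mapsto(Bv'+v_Nf,\ v_N)$, with arbitrary $B\in\GL_n(\F)$ and $f\in\F^n$. This action is transitive on each $V_c$, so $v$ is uniform in $V_{\ip a\omega}$. Hence
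\begin{equation}\label{eq:wrap}
\E\bigl[\varphi\,(-1)^{\ip aw}\bigr]=\psi_{\ip a\omega}(b).
\end{equation}
Now run $\mathcal B'$ on $m$ multi-task rows, drawn independently given the secrets, and put $\sigma_S=\varphi\,(-1)^{\ip{a_S}w}$.

\begin{lemma}\label{lem:hybrid}
Suppose Assumption~\ref{ass:lpn} holds at rate $\eta_2$. For every polynomial-time samplable distribution of $S\subseteq[K]$,
\[
\Bigl|\E_S\Bigl[\one\{S\ne\emptyset\}\bigl(\E\,\sigma_S-\psi_{|S|\bmod2}(\beta^{|S|})\bigr)\Bigr]\Bigr|\le\negl(n).
\]
\end{lemma}

\begin{proof}
Fix $S\ne\emptyset$ and let $p=\min S$. For $0\le i\le K-1$, let $W_i$ consist of the $i$ smallest elements of $[K]\setminus\{p\}$. In hybrid $i$, draw $\theta$ and $(\theta_j)_{j\ne p}$ independently and uniformly from $\F^\kappa$. Then generate each of $m$ rows as follows.
\begin{itemize}
\item The vector $u$ and the bits $y_j$ for $j\in W_i$ are uniform.
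\item For $j\notin W_i\cup\{p\}$, set $y_j=\ip{\theta_j}u+e_j$ with $e_j\sim\Ber(\eta)$.
\item Draw an independent bit $e_*$ of bias $\beta^{1+|S\cap W_i|}$, and define $y_p$ by
\begin{equation}\label{eq:pivot}
\sum_{j\in S}y_j=\ip\theta u+e_*+\sum_{j\in S\setminus(W_i\cup\{p\})}e_j .
\end{equation}
\end{itemize}
Run $\mathcal B'$ on the rows and compute $\sigma=\varphi\,(-1)^{\ip{(\theta,\one_S)}w}$.

Hybrid $0$ is the multi-task experiment with $\theta_p=\theta+\sum_{j\in S\setminus\{p\}}\theta_j$, so there $\E\sigma=\E\sigma_S$. In hybrid $K-1$, the rows are i.i.d.\ from $H_{(\theta,\one_S),\beta^{|S|}}$ given $\theta$. By \eqref{eq:wrap}, there $\E\sigma=\psi_{|S|\bmod2}(\beta^{|S|})$.

Compare hybrids $i-1$ and $i$, and let $\{j\}=W_i\setminus W_{i-1}$. In a row of hybrid $i-1$, put $h=e_*+e_j$ if $j\in S$, and $h=e_*$ otherwise. Then $h$ has the law of the bit $e_*$ of hybrid $i$. After identifying these two bits, equation \eqref{eq:pivot} reads the same in both hybrids. The only difference is how $y_j$ is drawn given $h$. It is uniform in hybrid $i$, and it is $\ip{\theta_j}u+\Ber(q_h)$ in hybrid $i-1$, where $q_h=\Pr[e_j=1\mid h]$.

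We claim that $q_h\in[\eta_2,1/2]$. If $j\notin S$, then $q_h=\eta$ and the claim holds. Otherwise let $o=\eta/(1-\eta)$, and let $o_*\in[o,1]$ be the odds of $e_*=1$ in hybrid $i-1$. The odds of $e_j=1$ are $o\,o_*$ given $h=0$, and $o/o_*$ given $h=1$. Both lie in $[o^2,1]$, and odds $o^2$ correspond to probability $\eta_2$. This proves the claim.

We now build a distinguisher for dimension $\kappa$. It receives $m$ pairs $(u,\tilde y)$, which are either uniform or drawn from $D_{\theta_j,\eta_2}$ for an unknown uniform $\theta_j$. It samples $S$ and a uniform $i\in[K-1]$, and outputs a fair coin if $S=\emptyset$. Otherwise it draws $\theta$ and all the secrets other than $\theta_j$. For each pair, it samples $h$ and sets
\[
y_j=\tilde y+\Ber\Bigl(\frac{q_h-\eta_2}{1-2\eta_2}\Bigr).
\]
It generates the columns outside $\{j,p\}$ itself and solves \eqref{eq:pivot} for $y_p$. The result is hybrid $i-1$ in the LPN case and hybrid $i$ in the uniform case. The distinguisher computes $\sigma$, which does not require $\theta_j$, and outputs $1$ with probability $(1+\sigma)/2$.

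By telescoping over $i$, its advantage is the left-hand side of the lemma divided by $2(K-1)$. Treating even and odd $n$ separately makes $n$ a function of $\kappa$, and $\kappa\ge n/2$. Assumption~\ref{ass:lpn} now gives the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
(i) Let $\xi=\frac1K\sum_{j=1}^K\sigma_{\{j\}}$. Applying Lemma~\ref{lem:hybrid} to a uniformly random singleton gives
\[
|\E\xi-\psi_1(\beta)|\le\negl(n).
\]
Fix a positive integer $C$. Put $\ell=2\lceil C\ln n\rceil$ and $\lambda=\beta^{r+1}$. Draw $\ell$ independent uniform indices from $[K]$, and let $S$ be the set of indices that occur an odd number of times. Expanding the power and using $\varphi^\ell=\varphi$ gives $\xi^\ell=\E_S\sigma_S$. Since $\ell$ is even, Jensen's inequality and Lemmas~\ref{lem:hybrid} and~\ref{lem:collapse} yield
\[
|\E\xi|^\ell\le\E\,\xi^\ell\le m^{r+1}\,\E_S\lambda^{|S|}+\negl(n).
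\]
Here the term $S=\emptyset$ is covered by $\sigma_\emptyset\le1\le m^{r+1}$.

Reveal the indices one at a time. Whatever the past, the current set loses one element with probability at most $\ell/K$, and gains one otherwise. Hence $\E_S\lambda^{|S|}\le(\lambda+\ell/(K\lambda))^\ell$. Because $\lambda^\ell\ge1/\poly(n)$, the negligible term can be absorbed, and
\[
|\E\xi|\le(2m^{r+1})^{1/\ell}\Bigl(\lambda+\frac{\ell}{K\lambda}\Bigr).
\]
As $m\le n^k$ and $\ell/K\to0$, it follows that
\[
\limsup_{n\to\infty}|\psi_1(\beta)|\le\lambda\exp\Bigl(\frac{k(r+1)}{2C}\Bigr).
\]
The left-hand side does not depend on $C$. Letting $C\to\infty$ proves (i).

(ii) Fix $r$. Given $s$ and the training set, let $f(x,y)=(-1)^{y+\ip sx}\one\{x\text{ is $r$-fresh}\}$. At most $(m+1)^r$ vectors are not $r$-fresh, so $\E_{D_{s,\eta}}f\ge\beta-(m+1)^r2^{-n}$. Since $|f|\le1$,
\[
2\TV(G,D_{s,\eta})\ge\E_{D_{s,\eta}}f-\E_Gf .
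\]
Average over $s$, the training set and the learner's randomness. Apply (i) to the algorithm that learns $G$ and draws one example from it. This gives
\[
\liminf_{n\to\infty}\E\,\TV(G,D_{s,\eta})\ge\tfrac12(\beta-\beta^{r+1}).
\]
Letting $r\to\infty$ proves (ii), because $\beta/2=1/2-\eta$.

For tightness, the noise bit of the sum of the first $r+1$ examples has bias $\beta^{r+1}$ and is independent of the training vectors. That sum is $r$-fresh except with probability at most $(m+1)^r2^{-n}$. Finally, the formula for $H_{(s,1),\beta}$ shows that its distance from the uniform distribution is exactly $\beta/2$.
\end{proof}

\section{Proofs for Section~\ref{sec:app}}

\subsection{Proof of Corollary~\ref{cor:pfa}}

\begin{proof}
Consider the automaton whose state after $i\le n$ steps records $i$ and the inner product of the bits emitted so far with the first $i$ bits of $s$. It emits a fair bit in each of the first $n$ steps. In the last step, it emits the stored parity with probability $1-\rho$ and its complement otherwise. This automaton is layered, has width two, and generates $D_{s,\rho}$. Adding the last emitted bit to the state turns it into a hidden Markov model with $O(n)$ states. Both classes thus contain $\mathcal P(\eta,1/2-\eta)$, and Theorem~\ref{thm:main}(i) applies.
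\end{proof}

\subsection{Proof of Corollary~\ref{cor:T}}

\begin{proof}
Choose $s$ uniformly and start from $|0\rangle^{\otimes(n+1)}$. Apply a Hadamard gate to each of the first $n$ qubits. To the last qubit apply a Hadamard gate, a $T$ gate and another Hadamard gate. It is then $1$ with probability $|1-e^{\mathrm i\pi/4}|^2/4=\sin^2(\pi/8)$. For each $j$ with $s_j=1$, apply a CNOT from qubit $j$ to the last qubit. Moving the last qubit along the line and back with SWAP gates implements this in depth $O(n)$.

Measuring all qubits gives $D_{s,\eta}$ with $\eta=\sin^2(\pi/8)$. For this rate,
\[
\frac12-\eta=\frac1{2\sqrt2}\qquad\text{and}\qquad\eta_2=\frac12-\frac{\sqrt2}3>\frac1{35}.
\]
Assumption~\ref{ass:lpn} at rate $1/35$ therefore implies it at rate $\eta_2$, and Theorem~\ref{thm:sharp}(ii) completes the proof.
\end{proof}

\end{document}
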